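# Sharp limits of advection-enhanced shape recovery from one Cauchy pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately an absorbing obstacle can be recovered from one noisy Cauchy pair of the steady advection–diffusion equation, when an incompressible flow, prescribed independently of the obstacle, is chosen in the best possible way. The obstacle lies in the unit ball of $\mathbb R^d$, $d\in\{2,3\}$, and is star-shaped with a $C^m$ bound, $m\ge2$. Errors are measured by the volume of the symmetric difference. Let $P$ bound the $W^{1,\infty}$ norm of the velocity, and let the noise level $\delta$ satisfy $C\log P\le\log(1/\delta)\le P^{1/5}$. For every flow, every normalized input and every reconstruction method, the worst-case error is at least $c\,(P\log(1/\delta))^{-m/3}$. For a diffusion coefficient equal to $|x|^{2-d}$ outside the obstacle, we construct a flow of thin opposed jets that attains this order. It is attained by near-global minimizers of the cost functional of the coupled complex boundary method (CCBM). If $P$ bounds only the speed, both results hold with $m/2$ in place of $m/3$.

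*Keywords:* advection–diffusion, geometric inverse problem, coupled complex boundary method, Péclet number, increasing stability, Carleman estimate

*MSC:* 35R30, 35R25, 49Q10

## 1. Introduction

A substance released in a fluid is carried by the current and spread by diffusion. An absorbing body leaves a trace in its concentration, from which one may try to reconstruct the body. Diffusion erases the fine details of this trace. The current can bring them to the sensors before they are erased, but it can also carry them away.

We consider the model
$$
-\operatorname{div}(\sigma\nabla u)+\mathbf b\cdot\nabla u=0\ \text{ in }\Omega=D\setminus\overline\omega,\qquad u=0\ \text{ on }\Gamma=\partial\omega,\qquad u=f\ \text{ on }\Sigma=\partial D. \tag{1.1}
$$
The obstacle $\omega$ is to be found from the flux $g=\sigma\partial_{\mathbf n}u$ on $\Sigma$.

Cherrat, Afraites and Rabago [CAR25] treat this problem by the CCBM of [CGHZ14], assuming that $\mathbf b$ is small relative to $\sigma$. They prove that the shape Hessian at the solution is compact, and they improve the numerical reconstructions with an alternating direction method of multipliers (ADMM). A Robin obstacle is considered in [ECAR26]. Compactness shows that the problem is unstable, but it does not determine the attainable accuracy or its dependence on the flow.

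Without advection, unknown boundaries obey logarithmic stability estimates [ABRV00]. Di Cristo and Rondi [DR03], following Mandache [Man01], showed that a logarithm is unavoidable. Koch, Rüland and Salo [KRS21] extended such instability mechanisms to general fixed elliptic operators, including those with a drift. For the Helmholtz equation, stability can increase with the wave number [HI04]. For a drift of size $P$, the three-ball inequality of Burman, Nechita and Oksanen [BNO20] has a constant $\exp(C(1+P)^2)$, while their convection-dominated finite element estimates [BNO22] give stability along streamlines. We know of no earlier estimate in which advection improves the recovery of an obstacle, or which limits that improvement over all flows.

Our objective is to find the best accuracy that an incompressible flow can provide. Put $L=\log(1/\delta)$, where $\delta$ is the noise level, and consider star-shaped $C^m$ obstacles in a ball. If $\|\mathbf b\|_{W^{1,\infty}}\le P$ and $C\log P\le L\le P^{1/5}$, we show that no method has a worst-case error of smaller order than
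$$
(PL)^{-m/3}.
$$
For $\sigma=|x|^{2-d}$, which is constant in the plane, we construct a flow for which the CCBM functional attains this order. Under the smallness assumption of [CAR25], the error for incompressible flows is at least $cL^{-m}$. Dropping that assumption therefore allows a gain by a power of $P$, and we identify the power.

The exponent comes from two competing obstructions. A flow of speed $V$ transmits angular frequencies only up to order $L+\sqrt{VL}$. On the other hand, it keeps its direction over distances of order $V/P$, and if it is fast enough it hides bumps of that width. The two effects balance at frequency $(PL)^{1/3}$.

Several tools are borrowed. The lower bound adapts the determinant argument of Li and Wang [LW00], the adaptive partitions of Birman and Solomyak [BS67], and the use of the Borsuk–Ulam theorem in nonlinear approximation [DHM89]. Without drift, Lemma 3.4 has the same decay exponent as the width estimate of Hauck, Ma and Peterseim [HMP26]. The construction exploits Taylor dispersion [Tay53], and narrow opposed jets also occur in optimal heat transport [HCD14]. Our Carleman estimate combines the self-adjoint form of the Graetz problem [PRL80] with a convexity argument of Agmon–Nirenberg type [AN67].

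Section 2 fixes the setting and states the results. Section 3 proves the lower bounds. Section 4 constructs the flows and analyzes the CCBM for them. Section 5 contains concluding remarks.

## 2. The problem setting

Let $D$ be the unit ball of $\mathbb R^d$, $d\in\{2,3\}$. We write $x=e^t\theta$, with $\theta$ in the unit sphere $S$. Fix an integer $m\ge2$ and a number $M\ge1$. Positive constants $c,C$ depend only on $d,m,M$ and $\sigma$. Standard maximum principles and elliptic estimates [GT01] are used freely.

### 2.1. Assumptions and the modulus of stability

We assume throughout that:

1. $\sigma\in W^{1,\infty}(D)$ is scalar and bounded below by a positive constant;
2. $\mathbf b\in W^{1,\infty}(D)^d$ and $\operatorname{div}\mathbf b=0$;
3. $\|f\|_{H^{3/2}(\Sigma)}\le1$, with the norm normalized so that the constant $1$ has norm one.

The norm $\|\mathbf b\|_{W^{1,\infty}}$ is the larger of $\|\mathbf b\|_{L^\infty}$ and the Lipschitz constant. As in [CAR25], the field $\mathbf b$ is prescribed in all of $D$ and may cross $\Gamma$ and $\Sigma$.

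The admissible obstacles are $\omega_\gamma=\{0\}\cup\{e^t\theta:t<\gamma(\theta)\}$, where $\gamma$ belongs to
$$
\mathcal G=\{\gamma\in C^\infty(S):\ |\gamma+1|\le\tfrac12,\ \ \|\gamma+1\|_{C^m}\le M\}.
$$
For large $M$ this class includes nonconvex shapes. The volume $|\omega_\gamma\triangle\omega_{\gamma'}|$ is comparable to $\|\gamma-\gamma'\|_{L^1(S)}$.

Since $\operatorname{div}\mathbf b=0$, problem (1.1) has a unique solution $u_\gamma$ in $\Omega_\gamma=D\setminus\overline{\omega_\gamma}$. Let $g_\gamma$ be its flux, and define
$$
\mathcal E(\mathbf b,f,\delta)=\sup\{|\omega_\gamma\triangle\omega_{\gamma'}|:\ \gamma,\gamma'\in\mathcal G,\ \|g_\gamma-g_{\gamma'}\|_{L^\infty(\Sigma)}\le\delta\}.
$$
Both obstacles of such a pair are compatible with the same noisy measurement. Hence every reconstruction method has worst-case error at least $\mathcal E/2$.

### 2.2. The complex state and the cost functional

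Given a measured flux $g$, the CCBM state $v$ solves
$$
-\operatorname{div}(\sigma\nabla v)+\mathbf b\cdot\nabla v=0\ \text{ in }\Omega_\gamma,\qquad v=0\ \text{ on }\Gamma,\qquad \sigma\partial_{\mathbf n}v+iv=g+if\ \text{ on }\Sigma. \tag{2.1}
$$
The cost functional of [CAR25] is $J_g(\gamma)=\frac12\int_{\Omega_\gamma}|\Im v|^2\,dx$.

### 2.3. Main results

We always write $L=\log(1/\delta)$.

**Theorem 2.1 (Lower bounds for every flow).** *Let $P\ge3$ and $L\ge\log P$.*

*(a) If $\|\mathbf b\|_{L^\infty}\le P$, then $\mathcal E(\mathbf b,f,\delta)\ge c\,(L+\sqrt{PL})^{-m}$.*

*(b) If $\|\mathbf b\|_{W^{1,\infty}}\le P$ and $L\le P^{1/5}$, then $\mathcal E(\mathbf b,f,\delta)\ge c\,(PL)^{-m/3}$.*

**Theorem 2.2 (Flows attaining the bounds).** *Let $\sigma=\max(|x|,e^{-2})^{2-d}$, $f\equiv1$ and $s\in\{0,1\}$. There is a constant $C_0$ such that, whenever $P\ge3$ and $C_0\log P\le L\le P^{1/5}$, some smooth divergence-free field with $\|\mathbf b\|_{W^{s,\infty}}\le P$ has the following properties.*

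*(a) $\mathcal E(\mathbf b,1,\delta)\le C\,(PL)^{-m/(2+s)}$.*

*(b) Problem (2.1) is uniquely solvable for all $\gamma\in\mathcal G$ and $g\in L^\infty(\Sigma)$. If $\gamma^\star\in\mathcal G$ and $\|g-g_{\gamma^\star}\|_{L^\infty}\le\delta$, then every $\gamma\in\mathcal G$ with $J_g(\gamma)\le\inf_{\mathcal G}J_g+\delta^2$ satisfies*
$$
|\omega_\gamma\triangle\omega_{\gamma^\star}|\le C\,(PL)^{-m/(2+s)}.
$$

In the setting of Theorem 2.2, the infimum of $\mathcal E$ over flows and inputs is thus of exact order $(PL)^{-m/(2+s)}$. The flow depends on $P$ and $\delta$, but not on the obstacle.

**Remark 1.** The ADMM scheme of [CAR25] also uses bounds computed from the minimum and maximum of the exact state. These values are $\min(0,\min f)$ and $\max(0,\max f)$ for every obstacle. Theorem 2.1 therefore applies to methods that are given this information.

## 3. Sensitivity analysis for arbitrary flows

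In this section $P\ge3$, $L\ge\log P$ and $\|\mathbf b\|_{L^\infty}\le P$. Let $\mathcal A=-\operatorname{div}(\sigma\nabla\,\cdot\,)+\mathbf b\cdot\nabla$. Put $r_1=e^{-9/8}$, $r_2=e^{-7/8}$ and
$$
A=\{r_1<|x|<r_2\},\qquad A_0=\{e^{-1/2}<|x|<1\},\qquad V=\|\mathbf b\|_{L^2(A)}.
$$
We will use the bounds
$$
\|u_\gamma\|_{L^\infty}\le C,\qquad \|u_\gamma\|_{H^1}\le CP,\qquad \|g_\gamma-g_{\gamma'}\|_{L^\infty}\le CP^3\|u_\gamma-u_{\gamma'}\|_{L^2(A_0)}. \tag{3.1}
$$
The first is the maximum principle. The second is the energy estimate, after lifting $f$ to a function supported near $\Sigma$. For the third, the difference vanishes on $\Sigma$. Apply the Caccioppoli, $H^2$ and $W^{2,6}$ estimates on shrinking collars of $\Sigma$, with the drift as a source term. Each costs at most a factor $CP$, and $W^{2,6}\subset C^1$.

The two obstructions are the following.

**Proposition 3.1 (Limited transmission).** *We have $\mathcal E(\mathbf b,f,\delta)\ge c\,(L+\sqrt{VL})^{-m}$.*

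**Proposition 3.2 (Hidden bumps).** *There is a constant $C_1$ such that, if $\|\mathbf b\|_{W^{1,\infty}}\le P$ and $V^2\ge C_1PL$, then $\mathcal E(\mathbf b,f,\delta)\ge c\,(V/P)^m$.*

*Proof of Theorem 2.1.* Part (a) follows from Proposition 3.1 and $V\le CP$. For (b), put $V_0=C_1^{1/2}P^{2/3}L^{-1/3}$. Since $L\le P^{1/5}$, we have $V_0^2\ge C_1PL$ and $L\le(PL)^{1/3}$. Apply Proposition 3.1 if $V\le V_0$, and Proposition 3.2 otherwise. ∎

### 3.1. The number of transmitted modes

**Lemma 3.3.** *There is an integer $C_*$ with the following property. For every integer $k\ge1$ and every $0\le W\in L^2(S)$, the inequality*
$$
\int_S Wy^2\le Ck^{-2}\|W\|_{L^2(S)}\int_S|\nabla y|^2
$$
*holds on a subspace of $H^1(S)$ of codimension at most $C_*k^{d-1}$.*

*Proof.* Assume $\|W\|_{L^2}=1$. Radially projecting a grid on the surface of a cube divides $S$ into $2dk^{d-1}$ cells $S_i$ of size comparable to $1/k$. Put $a_i=k^{(d-1)/2}\|W\|_{L^2(S_i)}$, so that $\sum a_i^2=k^{d-1}$. Refine the grid in $S_i$ by the factor $j_i=1+\lfloor a_i\rfloor$. The number of small cells is at most $\sum(1+a_i)^2\le C_*k^{d-1}$.

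Require $y$ to have mean zero on every small cell. On a small cell in $S_i$, the Hölder and Sobolev–Poincaré inequalities give
$$
\int Wy^2\le\|W\|_{L^2(S_i)}\|y\|_{L^4}^2\le Ca_ik^{-(d-1)/2}(kj_i)^{-2+(d-1)/2}\int|\nabla y|^2\le Ck^{-2}\int|\nabla y|^2,
$$
because $d\le3$. Sum over the cells. ∎

Let $X$ be the space of $H^1$ solutions of $\mathcal Aw=0$ in $\{r_1<|x|<1\}$ that vanish on $\Sigma$. Put $Q_r(w)=\int_{r<|x|<1}\sigma|\nabla w|^2$, and give $X$ the Hilbert norm $Q_{r_1}^{1/2}$.

**Lemma 3.4.** *Let $n=2C_*k^{d-1}$. There is an orthogonal projection $\Pi$ in $X$, of rank at most $n$, such that $\Pi w=0$ implies*
$$
Q_{r_2}(w)\le\exp\Big(-\frac{ck^2}{k+V}\Big)Q_{r_1}(w).
$$

*Proof.* By the Caccioppoli inequality and Rellich's theorem, $Q_{r_2}$ is a compact form on $X$. Let $\mu_1\ge\mu_2\ge\dots$ be its eigenvalues, and let $\Pi$ project onto the span $Y$ of the first $n$ eigenvectors. It suffices to bound $\mu_n$, and we may assume $\mu_n>0$. Then $Q_r$ is positive definite on $Y$ for $r_1\le r\le r_2$.

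Put $E_r(w)=\int_{|x|=r}\sigma|\nabla w|^2=-\frac{d}{dr}Q_r(w)$. Testing the equation with $w$ and using $\operatorname{div}\mathbf b=0$, we get
$$
Q_r(w)=\int_{|x|=r}\Big(\tfrac12(\mathbf b\cdot\theta)w^2-\sigma w\,\partial_rw\Big)\le C\int_{|x|=r}(|\mathbf b|+k)w^2+k^{-1}E_r(w).
$$
Let $V_r=\|\mathbf b\|_{L^2(|x|=r)}$. By Lemma 3.3, $Q_r\le Ck^{-2}(k+V_r)E_r$ on a subspace of $Y$ of dimension at least $n/2$. Regarding the forms as matrices on $Y$, we deduce
$$
-\frac d{dr}\log\det Q_r=\operatorname{tr}(Q_r^{-1}E_r)\ge\frac{cnk^2}{k+V_r}.
$$
Integration over $(r_1,r_2)$ and Jensen's inequality give $\mu_n^n\le\mu_1\cdots\mu_n\le\exp(-cnk^2/(k+V))$. ∎

*Proof of Proposition 3.1.* Take $k=\lceil C_2(L+\sqrt{VL})\rceil$ with $C_2\ge1$, so that $k^2/(k+V)\ge C_2L/2$. Let $n$ and $\Pi$ be as in Lemma 3.4. Choose smooth functions $\varphi_1,\dots,\varphi_{2n}\ge0$ on $S$ with disjoint supports and
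$$
\|\varphi_j\|_{C^m}\le\tfrac1{16},\qquad\int_S\varphi_j\ge ck^{-m-d+1}.
$$

Identify $\mathbb S^n$ with the unit sphere in the space of real polynomials of degree at most $n$. For $p\in\mathbb S^n$, at least $n$ of the values $p(1),\dots,p(2n)$ are nonzero. By compactness, there is an $\varepsilon>0$ such that at least $n$ of them always have modulus at least $\varepsilon$. Let $a_j(p)$ be the truncation of $p(j)/\varepsilon$ to $[-1,1]$, and set
$$
\gamma(p)=-\tfrac54+\sum_ja_j(p)\varphi_j\in\mathcal G.
$$
These obstacles lie in $\{|x|<r_1\}$, and $\|\gamma(p)-\gamma(-p)\|_{L^1}\ge ck^{-m}$ for all $p$.

The map $p\mapsto\Pi(u_{\gamma(p)}-u_{\gamma(-p)})$ is odd. It is continuous, as one sees by pulling (1.1) back to a fixed domain. By the Borsuk–Ulam theorem, an odd continuous map $\mathbb S^n\to\mathbb R^n$ has a zero. At such a zero, Lemma 3.4, (3.1) and Poincaré's inequality give
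$$
\|g_{\gamma(p)}-g_{\gamma(-p)}\|_{L^\infty}\le CP^4e^{-cC_2L}.
$$
Since $P\le e^L$ and $L\ge1$, this is at most $\delta$ for $C_2$ large. ∎

### 3.2. Bumps hidden by a fast flow

*Proof of Proposition 3.2.* **Step 1: a sphere crossed by the flow.** Fix a small $\varepsilon>0$ and consider the centers $y\in\{0,\varepsilon e_1,\dots,\varepsilon e_d\}$. Every sphere with one of these centers that meets $\overline A$ bounds an obstacle $\omega_\gamma$ with $\|\gamma+1\|_{C^m}\le1/4$.

Put $\nu_y=(x-y)/|x-y|$. Since $\mathbf b\cdot x-\mathbf b\cdot(x-\varepsilon e_i)=\varepsilon b_i$, at each point of $A$ some center satisfies $|\mathbf b\cdot\nu_y|\ge\kappa|\mathbf b|$, with a fixed $\kappa\in(0,1)$. By the pigeonhole principle and polar coordinates, we find a center $y$, a radius $R$ and a sign $\pm$ such that
$$
F=\{x\in\overline A:\ |x-y|=R,\ \ \pm\mathbf b\cdot\nu_y\ge\kappa|\mathbf b|,\ \ |\mathbf b|\ge cV\}
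$$
satisfies $\int_F|\mathbf b|^2\,ds\ge cV^2$.

Assign to $x\in F$ the radius $c_1|\mathbf b(x)|/P$, with $c_1$ small. Vitali's lemma gives finitely many disjoint balls $B_j=B(x_j,\rho_j)$ of this kind whose fivefold enlargements cover $F$. They do not meet $A_0$. With $v_j=|\mathbf b(x_j)|$, the Lipschitz bound gives
$$
|\mathbf b|\le2v_j\ \text{ in }5B_j,\qquad\pm\mathbf b\cdot\nu_y\ge\kappa v_j/2\ \text{ in }B_j.
$$
Thus $\sum\rho_j^{d+1}\ge c(V/P)^2$. Since $\rho_j\ge cV/P$ and $m\ge2$,
$$
\sum_j\rho_j^{m+d-1}\ge c(V/P)^m,\qquad v_j\rho_j\ge cV^2/P\ge cC_1L. \tag{3.2}
$$

Put $\alpha_j=\kappa\rho_j/64$ and $\omega_0=B(y,R)$. Form an admissible $\omega_1\supset\omega_0$ by adding, inside each $B(x_j,\alpha_j/4)$, a smooth bump of width comparable to $\rho_j$ and height $c\rho_j^m$. Then $|\omega_1\setminus\omega_0|\ge c(V/P)^m$. Let $u_0,u_1$ be the two states, and put $w=u_0-u_1$ in $\Omega_1=D\setminus\overline{\omega_1}$. On $\partial\Omega_1$, the function $w$ equals $u_0$ on the bumps and vanishes elsewhere.

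**Step 2: barriers.** Define
$$
\psi_j=|x-y|-R+\frac{\kappa|x-x_j|^2}{16\rho_j}.
$$
In $B_j$ we have $\pm\mathbf b\cdot\nabla\psi_j\ge\kappa v_j/4$, $|\nabla\psi_j|\le2$ and $|\operatorname{div}(\sigma\nabla\psi_j)|\le C/\rho_j$. Take $\lambda_j=c_2v_j$ with $c_2$ small. For $C_1$ large, (3.2) gives
$$
\mathcal Ae^{\pm\lambda_j\psi_j}=\lambda_je^{\pm\lambda_j\psi_j}\big(\pm\mathbf b\cdot\nabla\psi_j\mp\operatorname{div}(\sigma\nabla\psi_j)-\lambda_j\sigma|\nabla\psi_j|^2\big)\ge0\quad\text{in }B_j.
$$
Moreover, $\psi_j\le\alpha_j/2$ on the $j$th bump, while $\psi_j\ge\alpha_j$ outside $\omega_0\cup\frac12B_j$.

Suppose the sign is $+$. Comparison in $B_j\setminus\overline{\omega_0}$ gives $|u_0|\le Ce^{\lambda_j(\psi_j-\alpha_j)}$. Hence $|w|\le Ce^{-cV^2/P}$ on $\partial\Omega_1$, and so in $\Omega_1$.

Suppose the sign is $-$. Take standard cutoffs $\zeta_j$ supported in $B_j$ and equal to one on $\frac12B_j$, and set
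$$
\Phi=C\sum_j\zeta_je^{-\lambda_j(\psi_j-\alpha_j/2)}.
$$
Then $\Phi\ge|w|$ on $\partial\Omega_1$. Since $\rho_j^{-1}\le v_j\le P$, we also have $\mathcal A\Phi\ge-CP^2e^{-cV^2/P}$ in $\Omega_1$. Let $T\in H_0^1(\Omega_1)$ solve $\mathcal AT=1$. Incompressibility gives $\|T\|_{H^1}\le C$, and comparison gives $|w|\le\Phi+CP^2e^{-cV^2/P}T$. Note that $\Phi=0$ in $A_0$.

In both cases, (3.1) bounds the difference of the fluxes by $CP^5e^{-cC_1L}$. This is at most $\delta$ for $C_1$ large. ∎

**Remark 2.** Speeding up a fixed flow does not give accurate recovery. Let $\mathbf b=P\mathbf b_0$, where $\|\mathbf b_0\|_{W^{1,\infty}}\le1$ and $\mathbf b_0\not\equiv0$ in $A$. For large $P$, Proposition 3.2 gives $\mathcal E\ge c$ already at the noise level $\delta=e^{-cP}$, with $c$ depending on $\mathbf b_0$.

## 4. Optimal flows and CCBM reconstruction

From now on $\sigma$ and $f$ are as in Theorem 2.2.

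### 4.1. The flow and the stability estimate

The construction has two parameters,
$$
0<\eta\le\eta_0,\qquad N\ge\eta^{-2}.
$$
The constant $\eta_0$ will be decreased finitely many times. The jets have width of order $1/N$ and speed of order $\beta_0=\eta N^2$.

Let $\{\theta_j\}$ be a maximal $2/N$-separated subset of $S$. Fix a smooth $\chi_0:[0,\infty)\to[0,1]$, supported in $[0,1)$, with $\chi_0(r)=r^2$ for $r\le1/2$. Put
$$
\chi(\theta)=\eta\sum_j\chi_0\big(N\operatorname{dist}(\theta,\theta_j)\big),\qquad\beta=\Delta_S\chi.
$$
Then $0\le\chi\le\eta$ and $|\nabla^k\chi|\le C_k\eta N^k$. Let $\alpha(t)$ be smooth, equal to $0$ for $t\le-3$ and to $1$ for $t\ge-2$. The field
$$
\mathbf b=e^{(1-d)t}\big(\alpha(t)\beta(\theta)\,\theta-\alpha'(t)\nabla_S\chi(\theta)\big)
$$
is smooth and divergence-free, and
$$
\|\mathbf b\|_{W^{s,\infty}}\le C\eta N^{2+s},\qquad s\in\{0,1\}. \tag{4.1}
$$

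**Proposition 4.1 (Increasing stability).** *For this flow and all $\gamma_0,\gamma_1\in\mathcal G$,*
$$
\|\gamma_1-\gamma_0\|_{L^2(S)}\le CN^{-m}+e^{C/\eta}N^2\,\|g_{\gamma_1}-g_{\gamma_0}\|_{H^{1/2}(\Sigma)}.
$$

We first show that, within distance of order $\eta$ from the obstacle, a radial average of the change in the state reproduces the boundary displacement (Lemma 4.3). We then propagate the smallness of the data to that layer (Lemma 4.4).

We work on the cylinder $\mathbb R\times S$, with its gradient, Laplacian and measure $dt\,d\theta$. There $\Omega_\gamma=\{\gamma(\theta)<t<0\}$ and $g_\gamma=\partial_tu_\gamma|_{t=0}$. The equation becomes $\mathcal L_+u=0$, where
$$
\mathcal L_\pm=-\Delta\pm\beta(\theta)\partial_t .
$$
These two operators are formal adjoints and commute with translations in $t$.

We record two consequences of the choice of $\chi$. First, $\beta\ge\beta_0$ on the caps of radius $1/(2N)$ about the points $\theta_j$. The caps of radius $2/N$ cover $S$ with bounded overlap, so Poincaré's inequality on them gives
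$$
\int_Sy^2\le C\beta_0^{-2}\int_S\beta^2y^2+CN^{-2}\int_S|\nabla y|^2\qquad(y\in H^1(S)). \tag{4.2}
$$

Second, the solution $\xi$ of $N^2\xi-\Delta_S\xi=|\nabla\chi|^2$ satisfies
$$
c\eta^2\le\xi\le C\eta^2,\qquad|\nabla\xi|\le C\eta^2N.
$$
The upper bounds follow from the maximum principle and interior estimates at scale $1/N$. For the lower bound, compare $\xi$ with the solution having zero boundary values on the cap of radius $3/N$ about $\theta_j$. After dilation by $N$ and division by $\eta^2$, this problem converges smoothly, as $N\to\infty$, to a fixed Euclidean problem with a positive solution.

For $\gamma\in\mathcal G$ put $z=t-\gamma(\theta)$ and $Z_\pm=z\pm\chi$. Then $\mathcal L_\pm Z_\pm=\Delta\gamma$. Since $N\eta\ge1/\eta_0$ is large, we have for $0\le z\le2$
$$
\mathcal L_\pm(-Z_\pm^2-2\xi)=2N^2\xi+2|\nabla Z_\pm|^2-2|\nabla\chi|^2-2Z_\pm\Delta\gamma=2N^2\xi+O(N\eta)\ge cN^2\eta^2.
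$$
For $\eta\le H\le2$, define $\Psi_H^\pm=\eta^{-2}(CH^2-Z_\pm^2-2\xi)$ with $C$ large. On $\{0\le z\le H\}$,
$$
1\le\Psi_H^\pm\le C(H/\eta)^2,\qquad|\nabla\Psi^\pm_H|\le CNH/\eta,\qquad\mathcal L_\pm\Psi_H^\pm\ge cN^2. \tag{4.3}
$$

Let $u^\pm$ solve $\mathcal L_\pm u^\pm=0$ in $\Omega_\gamma$, with values $0$ on $\Gamma$ and $1$ on $\Sigma$. Thus $u^+=u_\gamma$.

**Lemma 4.2.** *We have $\big|u^\pm-z/|\gamma|\big|\le C\eta$. The function $q=\partial_tu^+$ solves $\mathcal L_+q=0$ and is positive on $\overline{\Omega_\gamma}$.*

*Proof.* The function $Z_\pm/|\gamma|$ differs from $u^\pm$ by at most $2\eta$ on the boundary, and $|\mathcal L_\pm(Z_\pm/|\gamma|)|\le CN\eta$. By comparison, the difference is at most
$$
2\eta+C(\eta/N)\Psi_2^\pm\le2\eta+C/(N\eta)\le C\eta.
$$
Differentiating the equation gives $\mathcal L_+q=0$. Hopf's lemma gives $q>0$ on $\Gamma\cup\Sigma$, and the maximum principle extends this to $\Omega_\gamma$. ∎

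Fix a constant $K\ge1$ so large that, with $\ell=K\eta$, the error in Lemma 4.2 is at most $\ell/200$. Extend functions by zero below $\Gamma$, and define the radial average
$$
\overline y(t,\theta)=\frac1\ell\int_{t-\ell}^ty(t',\theta)\,dt'.
$$
Since $2/3\le1/|\gamma|\le2$, Lemma 4.2 gives
$$
u^\pm\le3\max(z,\ell)\ \text{ and }\ \overline q\le3\ \text{ in }\Omega_\gamma,\qquad u^\pm\ge z/2\ \text{ and }\ \overline q\ge\tfrac12\ \text{ for }z\ge\ell. \tag{4.4}
$$
In particular, $\int_0^Hq\,dz\le3H$ on every ray when $\ell\le H\le1/2$. We will need no pointwise upper bound for $q$.

### 4.2. The shape derivative near the obstacle

For $h\in C^\infty(S)$, let $\mathcal Sh$ solve $\mathcal L_+(\mathcal Sh)=0$ in $\Omega_\gamma$, with values $hq$ on $\Gamma$ and $0$ on $\Sigma$. By Hadamard's formula for the Dirichlet problem [HP18, Ch. 5], the derivative of $u_{\gamma+\lambda h}$ at $\lambda=0$ is $-\mathcal Sh$, locally uniformly in $\Omega_\gamma$. For functions on $S$, we write $\|\cdot\|$ for the $L^2(S)$ norm.

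**Lemma 4.3.** *We have*
$$
\|\overline{\mathcal Sh}-h\overline q\|_{L^2(0<z<8\ell)}\le\sqrt\ell\,\big(\tfrac14\|h\|+CN^{-m}\|h\|_{H^m(S)}\big).
$$

*Proof.* Put $\hat h=|h|+N^{-1}|\nabla h|+N^{-2}|\Delta h|$.

**Step 1.** We claim that
$$
\int_{0<z<8\ell}\mathcal S(h^2)\le C\ell\|\hat h\|^2. \tag{4.5}
$$
Take a smooth cutoff $\varphi(z)$, equal to $1$ for $z\le8\ell$ and to $0$ for $z\ge9\ell$. Let $\psi\ge0$ solve $\mathcal L_-\psi=\varphi$ with zero values on $\partial\Omega_\gamma$. Its maximum $\psi_{\max}$ is attained in $\{z\le9\ell\}$. For $H=108\ell$, comparison in $\{0<z<H\}$ gives
$$
\psi\le2\psi_{\max}u^-/H+CN^{-2}\Psi_H^- .
$$
By (4.4), the first term is at most $\psi_{\max}/2$ where $z\le9\ell$. Hence $\psi\le CN^{-2}$.

Let $p=h\,\zeta(z/\ell)$, where $\zeta$ is a fixed cutoff with $\zeta(0)=1$ that vanishes on $[1,\infty)$. Since $\beta_0/\ell\le N^2$ and $1/\ell\le N$,
$$
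|p|\le\hat h,\qquad|\nabla p|\le CN\hat h,\qquad|\mathcal L_-(p^2)|\le CN^2\hat h^2.
$$
The function $p^2\psi^2$ vanishes to second order on the boundary. Green's formula and $\mathcal L_+q=0$ give
$$
0=\int q\,\mathcal L_-(p^2\psi^2)=\int q\big(\psi^2\mathcal L_-(p^2)-8p\psi\nabla p\cdot\nabla\psi+2p^2\psi\varphi-2p^2|\nabla\psi|^2\big).
$$
By Young's inequality,
$$
\int qp^2|\nabla\psi|^2\le CN^{-2}\int_{0<z<\ell}q\hat h^2\le CN^{-2}\ell\|\hat h\|^2.
$$
Two more applications of Green's formula yield
$$
\int\varphi\,\mathcal S(h^2)=-\int_\Gamma qh^2\partial_{\mathbf n}\psi=\int q\,\mathcal L_-(p^2\psi)=\int q\big(\psi\mathcal L_-(p^2)-4p\nabla p\cdot\nabla\psi+p^2\varphi\big).
$$
The last integral is at most $C\ell\|\hat h\|^2$. Since $\mathcal S(h^2)\ge0$, this proves (4.5).

**Step 2.** Let $H=\Lambda\ell<1/2$, where the constant $\Lambda\ge8$ will be chosen below. Put $T=\{0<z<H\}$. Define $\mathcal S_Th$ like $\mathcal Sh$, but in $T$ and with zero values on $\{z=H\}$. Set
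$$
q_T=\mathcal S_T1,\qquad r=q-q_T,\qquad\mathcal R=\mathcal S-\mathcal S_T,\qquad e=\mathcal S_Th-hq_T.
$$
Then
$$
\mathcal Sh-hq=(\mathcal Rh-hr)+e. \tag{4.6}
$$
By the maximum principle, $0\le q_T\le\mathcal S1\le q$, and $\mathcal R$ preserves positivity. The Cauchy–Schwarz inequality for positive functionals gives
$$
(\mathcal Rh)^2\le\mathcal R1\cdot\mathcal R(h^2)\le r\,\mathcal S(h^2).
$$

The function $r$ is a nonnegative solution in $T$ that vanishes on $\Gamma$. Its extension by zero is therefore a weak subsolution in $\{z<H\}$. By translation invariance, so is $\overline r$. Also $\overline r=0$ on $\Gamma$ and $\overline r\le3$. Comparison gives $\overline r\le6u^+/H$, so $\overline r\le C/\Lambda$ for $z\le8\ell$.

Since $(\overline{\mathcal Rh})^2\le\overline r\;\overline{\mathcal S(h^2)}$, estimate (4.5) now gives
$$
\|\overline{\mathcal Rh}-h\overline r\|^2_{L^2(0<z<8\ell)}\le C\Lambda^{-1}\ell\|\hat h\|^2, \tag{4.7}
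$$
with $C$ independent of $\Lambda$.

**Step 3.** The function $e$ vanishes on $\partial T$ and satisfies $\mathcal L_+e=2\operatorname{div}(q_T\nabla h)-q_T\Delta h$. Write $e=qy$. Since $\mathcal L_+q=0$,
$$
\mathcal L_+(qy^2)=2y\,\mathcal L_+e-2q|\nabla y|^2.
$$
Multiply by $\Psi=\Psi_H^-$ and integrate by parts:
$$
\int_Tqy^2\mathcal L_-\Psi+2\int_Tq\Psi|\nabla y|^2=-4\int_Tq_T\nabla h\cdot\nabla(\Psi y)-2\int_Tq_T\Psi y\,\Delta h.
$$
Using (4.3), $q_T\le q$ and Young's inequality, we obtain
$$
\int_Tqy^2\le C_\Lambda\int_Tq\big(N^{-2}|\nabla h|^2+N^{-4}|\Delta h|^2\big)\le C_\Lambda\ell\big(N^{-2}\|\nabla h\|^2+N^{-4}\|\Delta h\|^2\big).
$$
Moreover, $\overline e^{\,2}\le\overline q\;\overline{qy^2}\le3\,\overline{qy^2}$. With (4.6) and (4.7), this bounds the norm in the lemma by
$$
\sqrt\ell\,\Big(C\Lambda^{-1/2}\|h\|+C_\Lambda\big(N^{-1}\|\nabla h\|+N^{-2}\|\Delta h\|\big)\Big).
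$$
Fix $\Lambda$ with $C\Lambda^{-1/2}\le1/8$. Since $m\ge2$, interpolation bounds the remaining terms in parentheses by $\frac18\|h\|+CN^{-m}\|h\|_{H^m}$. ∎

### 4.3. Propagation of smallness uniformly in the speed

**Lemma 4.4.** *Let $\gamma:S\to[-\frac32,-\frac12]$ be $M$-Lipschitz, and put $z=t-\gamma(\theta)$. Let $y\in H^2(\{z>\ell\})$ vanish for $t\ge1/2$, and put $F=\mathcal L_+y$. If $\tau\ge1/\ell$ and $\tau^3\le cN^2$, then*
$$
\int_{z>5\ell}e^{\tau(z-5\ell)}y^2\le C\int_{\ell<z<5\ell}y^2+e^{C\tau}\int_{z>\ell}F^2 .
$$

*Proof.* For $0\le z\le3$ define
$$
\phi(z)=\tau(2z+z^2)+e^{-z/\ell},\qquad\mu=\phi''e^{2\phi}.
$$
Direct computation gives
$$
\tau\le\phi'\le8\tau,\qquad\tau\le\phi''\le3\tau^2,\qquad\tau\le\mu'/\mu\le16\tau,\qquad\phi''\ge c\ell^{-2}\ \text{ for }z\le5\ell. \tag{4.8}
$$
Let $\zeta$ be a smooth nondecreasing cutoff, equal to $0$ for $z\le5\ell/2$ and to $1$ for $z\ge7\ell/2$, with $\zeta'\le C/\ell$. Set
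$$
I_0=\int_{z>4\ell}\mu y^2,\qquad I_1=\int_{z>4\ell}\mu|\nabla y|^2,\qquad R=\int_{2\ell<z<4\ell}\mu\big(|\nabla y|^2+N^2y^2\big)+\int_{z>2\ell}\mu F^2.
$$

**Step 1: an abstract estimate.** Let $\mathsf H$ be a self-adjoint operator in a Hilbert space. Let $U$ be compactly supported in $(0,3)$, with $U'$ and $\mathsf HU$ square integrable. Expanding the square and integrating by parts gives
$$
\int|U'-(\mathsf H+\phi')U|^2=\int|U'|^2+\int|(\mathsf H+\phi')U|^2+\int\phi''|U|^2. \tag{4.9}
$$
We claim that $U'-(\mathsf H+\phi')U=F_0+\mathsf HF_1$ implies
$$
\int\phi''|U|^2\le C\int\big(|F_0|^2+\tau^2|F_1|^2\big). \tag{4.10}
$$
On the spectral subspace $|\mathsf H|\le16\tau$, this is immediate from (4.9). On its orthogonal complement, apply (4.9) to $\mathsf H^{-1}U$. There $|(\mathsf H+\phi')\mathsf H^{-1}U|\ge|U|/2$, so $\int|U|^2\le C\int(\tau^{-2}|F_0|^2+|F_1|^2)$. The bound $\phi''\le3\tau^2$ completes the proof of (4.10).

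**Step 2: the gradient.** Let $\mathsf A=(-\Delta_S)^{1/2}$. The operator
$$
\mathsf H=\begin{pmatrix}\beta&\mathsf A\\ \mathsf A&0\end{pmatrix}
$$
is self-adjoint in $L^2(S)^2$ with domain $H^1(S)^2$, whatever the size of $\beta$.

Take a partition of unity $\{\varrho_j\}$ on $S$ at scale $c/\tau$, with bounded overlap and $|\nabla^k\varrho_j|\le C\tau^k$ for $k\le2$. Let $\gamma_j$ be a value of $\gamma$ on $\operatorname{supp}\varrho_j$, and put $z_j=t-\gamma_j$. On that support, $|z_j-z|\le1/(2\tau)\le\ell/2$. Thus $\mu(z_j)$ and $\mu(z)$ are comparable.

Put $y_j=\varrho_jy$ and $W_j=(\partial_ty_j,\mathsf Ay_j)$. Then $|W_j|^2=\int_S|\nabla y_j|^2$ and
$$
W_j'=\mathsf HW_j-(\mathcal L_+y_j,0),\qquad\mathcal L_+y_j=\varrho_jF+y\Delta\varrho_j-2\operatorname{div}_S(y\nabla\varrho_j).
$$
We can write $\operatorname{div}_S(y\nabla\varrho_j)=\mathsf AG_j$ with $\|G_j\|\le\|y\nabla\varrho_j\|$. Note that $(\mathsf AG_j,0)=\mathsf H(0,G_j)$. Hence (4.10), applied to $U=e^{\phi}\zeta W_j$ in the variable $z_j$, gives
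$$
\int\mu\zeta^2|\nabla y_j|^2\le C\int_{\theta\in\operatorname{supp}\varrho_j}e^{2\phi}\big(\zeta'^2|\nabla y_j|^2+\zeta^2F^2+\tau^4\zeta^2y^2\big),
$$
with all weights evaluated at $z_j$. By (4.8), $e^{2\phi}\zeta'^2\le C\mu$ and $e^{2\phi}\le\mu/\tau$. Summing over $j$, we get
$$
I_1\le CR+C\tau^3I_0. \tag{4.11}
$$

**Step 3: a Poincaré inequality from the jets.** Let $\tilde\mu=(\zeta^2\mu)(z)$, so that $\partial_t\tilde\mu\ge\tau\tilde\mu$. Testing $\mathcal L_+y=F$ with $\beta\tilde\mu y$ gives
$$
\frac\tau2\int\beta^2\tilde\mu y^2\le\int\nabla y\cdot\nabla(\beta\tilde\mu y)-\int F\beta\tilde\mu y\le C\beta_0\int_{z>2\ell}\mu\big(|\nabla y|^2+N|y||\nabla y|+|yF|\big).
$$
Apply (4.2) to $\tilde\mu^{1/2}y$ for each $t$. Since $\tau\beta_0\ge N^2/K$,
$$
N^2I_0\le C\int_{z>2\ell}\mu\big(|\nabla y|^2+N|y||\nabla y|+|yF|+\tau^2y^2\big).
$$
Young's inequality and $\tau^2\le cN^2$ yield $N^2I_0\le C(I_1+R)$. Combining this with (4.11) and $\tau^3\le cN^2$, we obtain $N^2I_0\le CR$.

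**Step 4.** The Caccioppoli inequality, together with $\ell^{-2}+\beta_0/\ell\le CN^2$, gives
$$
\int_{2\ell<z<4\ell}|\nabla y|^2\le C\int_{\ell<z<5\ell}(N^2y^2+F^2).
$$
Since $y$ vanishes for $z\ge2$, it follows that
$$
I_0\le C\mu(5\ell)\int_{\ell<z<5\ell}y^2+C\mu(2)\int_{z>\ell}F^2.
$$
Divide by $\mu(5\ell)$ and use the bounds on $\mu'/\mu$ in (4.8). ∎

*Proof of Proposition 4.1.* Put
$$
h=\gamma_1-\gamma_0,\qquad z=t-\max(\gamma_0,\gamma_1),\qquad w=u_{\gamma_0}-u_{\gamma_1},\qquad\varepsilon=\|g_{\gamma_0}-g_{\gamma_1}\|_{H^{1/2}}.
$$
By the trace theorem, there is a function $E$ supported in $\{t>-1/8\}$ that has the same Cauchy data on $\Sigma$ as $w$, with $\|E\|_{H^2}\le C\varepsilon$. Extend $w-E$ by zero to $t>0$, and let $y=\overline{w-E}$. Then $y\in H^2(\{z>\ell\})$, $\|\mathcal L_+y\|_{L^2(z>\ell)}\le CN^2\varepsilon$, and $y=\overline w$ for $t<-1/8$.

Take $\tau=\Theta/\ell$, with a constant $\Theta\ge1$ to be fixed below. Since $N^2\ge\eta^{-4}$, the condition $\tau^3\le cN^2$ holds once $\eta_0$ is small in terms of $\Theta$. Lemma 4.4 gives
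$$
\int_{z>5\ell,\ t<-1/8}e^{\tau(z-5\ell)}\overline w^{\,2}\le C\int_{\ell<z<5\ell}\overline w^{\,2}+e^{C\tau}N^4\varepsilon^2, \tag{4.12}
$$
with $C$ independent of $\Theta$. If the last term exceeds one, the proposition is trivial. Otherwise the right side is bounded by a constant, because $|w|\le1$.

We first show that $\|h\|_{L^\infty}\le\ell$. Lemma 4.2 gives
$$
\big|w+th/(\gamma_0\gamma_1)\big|\le\ell/100\qquad\text{for }z>0.
$$
If $\|h\|_{L^\infty}>\ell$, then $|h|\ge\ell/2$ on a cap of radius $c\ell$. Over this cap, $|\overline w|\ge\ell/100$ for $-1/4<t<-1/8$. The left side of (4.12) is then at least $c\ell^{d+1}e^{1/(8\ell)}$, which is impossible for small $\eta_0$.

Now put $\gamma_\lambda=\gamma_0+\lambda h\in\mathcal G$, and let $\mathcal S_\lambda$ be the corresponding operators. Then $w=\int_0^1\mathcal S_\lambda h\,d\lambda$ for $z>0$. If $\ell<z<7\ell$, then $\ell<t-\gamma_\lambda<8\ell$. Lemma 4.3 and (4.4) therefore provide a function $a$, with $\frac12\le a\le3$, such that
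$$
\|\overline w-ah\|_{L^2(\ell<z<7\ell)}\le\sqrt\ell\,\big(\tfrac14\|h\|+CN^{-m}\big).
$$
Restrict the left side of (4.12) to $6\ell<z<7\ell$ and take square roots. We obtain
$$
e^{\Theta/2}\big(\tfrac14\|h\|-CN^{-m}\big)\le C\big(\|h\|+N^{-m}\big)+\ell^{-1/2}e^{C\tau}N^2\varepsilon.
$$
Fixing $\Theta$ large absorbs the term $C\|h\|$ and proves the proposition. ∎

### 4.4. Accuracy of the CCBM

The flow is too large for the coercivity assumption of [CAR25]. We use a maximum principle instead.

**Lemma 4.5.** *For $\gamma\in\mathcal G$ and complex $G\in L^\infty(\Sigma)$, the problem*
$$
\mathcal L_+v=0\ \text{ in }\Omega_\gamma,\qquad v=0\ \text{ on }\Gamma,\qquad\partial_tv+iv=G\ \text{ on }\Sigma
$$
*has a unique $H^1$ solution, and $\|v\|_{L^\infty}\le3\|G\|_{L^\infty}$.*

*Proof.* The function $Y=t+\chi+2$ satisfies $\mathcal L_+Y=0$ and $\frac12\le Y\le3$ in $\Omega_\gamma$. Suppose first that $G$ is smooth, so that any solution $v$ is smooth. Let $k=\max_\Sigma|v|/Y$. Comparing $\Re(e^{i\vartheta}v)$ with $kY$ for every real $\vartheta$ shows that $|v|\le kY$ in $\Omega_\gamma$. If $k>0$, then at a point of $\Sigma$ where equality holds,
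$$
k=k\,\partial_tY\le\partial_t|v|=|v|\,\Re\big(G/v-i\big)\le|G|.
$$
This proves the bound, and also uniqueness. Gårding's inequality and the Fredholm alternative then give a bounded solution operator from $L^2(\Sigma)$ to $H^1$. The bound extends to $G\in L^\infty$ by smoothing. ∎

*Proof of Theorem 2.2.* Lemma 4.5 gives the unique solvability of (2.1). Let $\gamma,\gamma^\star$ be as in (b), and put $g^\star=g_{\gamma^\star}$. The same lemma gives $|J_g^{1/2}-J_{g^\star}^{1/2}|\le C\delta$ on $\mathcal G$. Since $J_{g^\star}(\gamma^\star)=0$, we conclude that $J_{g^\star}(\gamma)\le C\delta^2$.

Let $v$ be the complex state in $\Omega_\gamma$ for the exact flux $g^\star$, and write $v-u_\gamma=y_1+iy_2$. Then $\|y_2\|_{L^2}\le C\delta$, and
$$
y_1=-\partial_ty_2,\qquad g^\star-g_\gamma=\partial_ty_1-y_2\qquad\text{on }\Sigma. \tag{4.13}
$$
On the collar $\{-1/4<t<0\}$, the $H^k$ norms of $u_\gamma$, $u_{\gamma^\star}$ and $v$ are at most $N^{C_k}$. This follows by iterating elliptic estimates on shrinking collars, first for the two real states and then for $v$. One starts from their sup bounds and uses $\|\beta\|_{C^k}\le C_kN^{k+2}$.

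On this collar we have $\|y\|_{C^1}\le C\|y\|_{L^2}^{1/2}\|y\|_{H^6}^{1/2}$, so $\|y_2\|_{C^1}\le N^C\delta^{1/2}$. By (4.13) and the maximum principle, $|y_1|\le N^C\delta^{1/2}$ in $\Omega_\gamma$. Interpolating again and using (4.13), we get
$$
\|g^\star-g_\gamma\|_{L^\infty}\le N^C\delta^{1/4}.
$$
Every pair in the definition of $\mathcal E$ also satisfies this bound, so the rest of the argument proves both (a) and (b). Interpolation with the $H^1(\Sigma)$ bound gives $\|g^\star-g_\gamma\|_{H^{1/2}}\le N^C\delta^{1/8}$. By Proposition 4.1,
$$
\|\gamma-\gamma^\star\|_{L^2(S)}\le CN^{-m}+e^{C/\eta}N^Ce^{-L/8}. \tag{4.14}
$$

It remains to choose the parameters. Take
$$
\eta=C_3/L,\qquad N=(c_3P/\eta)^{1/(2+s)}.
$$
First fix $c_3\le1$ so that (4.1) gives $\|\mathbf b\|_{W^{s,\infty}}\le P$. Next fix $C_3$ so large that $c_3C_3^5\ge1$ and $e^{C/\eta}\le e^{L/16}$. If $C_0$ is large, then $\eta\le\eta_0$. Since $L\le P^{1/5}$,
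$$
(N\eta^2)^{2+s}=c_3P\eta^{3+2s}\ge c_3P\eta^5\ge1,
$$
so the parameters are admissible.

Finally, $N\le P\le e^{L/C_0}$. For $C_0$ large, the last term of (4.14) is therefore at most $N^{-m}$. Since $N$ is comparable to $(PL)^{1/(2+s)}$, the theorem follows. ∎

## 5. Conclusion

For star-shaped $C^m$ obstacles and $C\log P\le\log(1/\delta)\le P^{1/5}$, no incompressible flow of size $P$ allows a worst-case error of smaller order than $(P\log(1/\delta))^{-m/3}$ when size is measured in $W^{1,\infty}$, or $(P\log(1/\delta))^{-m/2}$ when it is measured in $L^\infty$. For $\sigma=|x|^{2-d}$ outside the obstacle, thin opposed jets and the CCBM functional attain both orders.

The upper bound concerns near-global minimizers and does not assert convergence of a descent algorithm. Sharpness for other diffusion coefficients and noise levels is not established here. Compressible flows, and flows that depend on the obstacle through a no-slip condition, are also outside the scope of our results.
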